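# The exact order of complexity of a safeguarded three-term conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

For unconstrained optimization, Yuan and Hu gave a three-term conjugate gradient algorithm under the Yuan–Wei–Lu line search. Its denominator contains three safeguards with weights $\eta_2,\eta_3,\eta_4$. We determine how its worst-case behavior depends on these weights, taken in $(0,1]$, when the mixing parameter $\eta_1\in(0,1)$ and the line search constants are fixed. Put
$$\lambda=\max\{\eta_2^2,\ \eta_2\eta_3,\ \eta_4^{2/3},\ \sqrt{\eta_3\eta_4}\},\qquad \xi=\max\{\eta_2,\ \eta_3,\ \eta_4^{1/3}\}.$$
Taking the worst case over functions and admissible step lengths, we obtain the following for small tolerances $\varepsilon$: (i) with an $L$-Lipschitz gradient and initial gap $\Delta$, the iteration count for gradient norm $\varepsilon$ is $\Theta(L\Delta/(\lambda\varepsilon^2))$, and (ii) on strongly convex functions with condition number $\kappa\ge2$, the count for relative error $\varepsilon$ is $\Theta(\kappa\xi^{-2}\log(1/\varepsilon))$, provided that $\xi$ is below a constant. For each fixed $\kappa>1$ and small $\xi$, the factor $\xi^{-2}$ persists under exact line search. For equal weights $\eta$, both factors are $\eta^{-2/3}$, whereas the trust region property gives $\eta^{-2}$.

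**MSC:** 90C26; 90C25; 90C60

**Keywords:** Conjugate gradient; Trust region property; Iteration complexity; Lower bound

## 1 Introduction

Many conjugate gradient algorithms secure global convergence by enlarging the denominator of a classical formula. The added terms carry weights, and the convergence theorems usually hold for all positive values of these weights. Such theorems do not say which term controls the speed, or how much is lost when the weights are small. This paper answers both questions for the optimization algorithm of Yuan and Hu [1].

The model is
$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$
where $f\in C^2$, and the iteration is $x_{k+1}=x_k+\alpha_kd_k$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Yuan–Wei–Lu (YWL) line search [2] accepts $\alpha_k>0$ if
$$f_{k+1}\le f_k+\iota\alpha_kg_k^Td_k+\alpha_k\min[-\iota_1g_k^Td_k,\ \iota\alpha_k\|d_k\|^2/2]\tag{1.2}$$
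and
$$g_{k+1}^Td_k\ge\tau g_k^Td_k+\min[-\iota_1g_k^Td_k,\ \iota\alpha_k\|d_k\|^2],\tag{1.3}$$
where $0<\iota_1<\iota<1/2$ and $\iota<\tau<1$.

Zhang, Zhou and Li [3] introduced the three-term direction
$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Ty_k)d_k-(d_k^Tg_{k+1})y_k}{\|g_k\|^2}.\tag{1.4}$$
Yuan and Zhang [4] safeguarded this denominator by a multiple of $\|y_k\|\|d_k\|$, which gives the trust region property $\|d_k\|\le C\|g_k\|$. Rivaie et al. [5] used the denominator $\|d_k\|^2$. Yuan and Hu [1] combined all three terms, reversed the sign of the numerator, and replaced $y_k$ by
$$y_k^*=g_{k+1}-\frac{\|g_{k+1}\|^2}{\|g_k\|^2}g_k.$$
They proved that $\|g_k\|\to0$. Their proof uses only the trust region safeguard, whose weight is $\eta_2$.

The standard complexity analysis likewise rests on a uniform control of the direction (see [6–8]). For this algorithm, it gives the bounds of steepest descent multiplied by $\eta_2^{-2}$. De Klerk, Glineur and Taylor [9] showed that such a loss occurs on strongly convex functions when the directions are chosen adversarially subject to an angle condition. In the other direction, the order $\varepsilon^{-2}$ is known to be unavoidable on nonconvex functions [10, 11], but those bounds do not involve the weights. Classical conjugate gradient methods can fail to improve on steepest descent [12]. Das Gupta et al. [13] quantified this for the Polak–Ribière–Polyak and Fletcher–Reeves methods, with upper bounds and numerically computed worst cases over at most four steps. We know of no earlier matching upper and lower bounds in terms of safeguard weights.

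With $\lambda$ and $\xi$ as in the abstract, our results are the following.

- On nonconvex functions, the bound of steepest descent is multiplied by $1/\lambda$, and planar examples attain this order for all large horizons (Theorems 3.1 and 4.1).
- On strongly convex functions, the factor is $\xi^{-2}$. For small $\xi$ and every $\kappa\ge2$, examples in $\mathbb R^3$ attain the joint order $\kappa\xi^{-2}$ (Theorems 3.2 and 6.1).
- For small $\xi$, the factor $\xi^{-2}$ occurs even under exact line search, with a fixed condition number as close to one as desired (Theorem 5.1).
- All of these results also hold with the standard numerator of (1.4).

Our upper bounds refine the Zoutendijk summation argument, and our use of $\eta_3$ is a quantitative form of Property (∗) of Gilbert and Nocedal [14]. Prescribing a run first and fitting a function afterwards goes back to Powell [15]; see [10, 16] for later examples. Localized gradient corrections of a planar quadratic are also used by Liu et al. [17] for the DFP method.

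Section 2 states the algorithm, and Sect. 3 proves the upper bounds. Section 4 treats nonconvex problems, Sect. 5 exact line search, and Sect. 6 arbitrary condition numbers. Throughout, $\|\cdot\|$ is the Euclidean norm. The letter $K$ denotes a positive constant that depends only on $\eta_1,\iota,\iota_1,\tau$ and may change between occurrences.

## 2 The three-term conjugate gradient algorithm

Fix $\eta_1\in(0,1)$, $\eta_2,\eta_3,\eta_4\in(0,1]$ and $\eta_5>0$, and put $\beta=1-\eta_1$. The directions are $d_0=-g_0$, $d_1=-g_1$ and
$$d_{k+1}=-\eta_1g_{k+1}+\beta\,\frac{(d_k^Tg_{k+1})z_k-(g_{k+1}^Tz_k)d_k}{\delta_k},\qquad k\ge1,\tag{2.1}$$
where
$$\delta_k=\max\bigl\{\min(\eta_5|s_k^Tz_k|,|d_k^Tz_k|),\ \eta_2\|z_k\|\|d_k\|,\ \eta_3\|g_k\|^2\bigr\}+\eta_4\|d_k\|^2.$$
The choice $z_k=y_k^*$ is the algorithm of [1]. The choice $z_k=-y_k$ gives the numerator of (1.4). We treat both versions together.

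**Algorithm 2.1**

- Step 1: Choose $x_0$ and $\varepsilon\ge0$, and set $k=0$.
- Step 2: If $\|g_k\|\le\varepsilon$, then stop.
- Step 3: Form $d_k$ as above, and take any $\alpha_k$ satisfying (1.2) and (1.3).
- Step 4: Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 2.

A *run* is any sequence that this algorithm can generate. Define
$$w=\max\{\eta_2,\sqrt{\eta_4/\xi}\}.$$
If $\xi$ equals $\eta_2$ or $\eta_4^{1/3}$, then $w=\xi$. Otherwise $\xi=\eta_3\ge w$. Checking these cases gives
$$\lambda=w\xi,\qquad \xi=\max\{w,\eta_3\},\qquad \eta_4\le w^2\xi.\tag{2.2}$$

## 3 Important characteristics and upper bounds

Let $c_k$ and $t_k$ be the cosine and the tangent of the angle between $d_k$ and $-g_k$. Put
$$G_k=\|g_k\|,\qquad r_k=G_{k+1}/G_k,\qquad \bar r_k=\max\{1,r_k\},\qquad e_k=\|y_k\|/G_k.$$
Note that $|r_k-1|\le e_k$. The numerator in (2.1) is orthogonal to $g_{k+1}$. Hence $g_k^Td_k=-\nu_kG_k^2$ and $\|d_k\|=\nu_kG_k/c_k$, where $\nu_0=\nu_1=1$ and $\nu_k=\eta_1$ for $k\ge2$.

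**Lemma 3.1** *Let $B=\eta_1^{-2}$. Whenever $d_{k+1}$ is generated,*
$$\eta_2t_{k+1}\le B,\qquad \eta_3t_{k+1}\le B\bar r_ke_k/c_k,\qquad \eta_4t_{k+1}\le B\bar r_ke_kc_k.\tag{3.1}$$

*Proof* For $k=0$ we have $t_1=0$, so let $k\ge1$. Expanding the square gives $\|y_k^*\|=r_k\|y_k\|$. Thus $\|z_k\|\le\bar r_ke_kG_k$ in both versions. The skew matrix $z_kd_k^T-d_kz_k^T$ has norm at most $\|z_k\|\|d_k\|$, so
$$t_{k+1}\le\frac{\beta\|z_k\|\|d_k\|}{\eta_1\delta_k}.$$
Bounding $\delta_k$ below by each of the three safeguards gives (3.1). □

The third inequality says that a bad angle must be preceded by a substantial change of the gradient. To turn this into progress, we use the hypotheses of [1].

**Assumption 1**

(i) The level set $\{x\mid f(x)\le f(x_0)\}$ is bounded.

(ii) The function $f\in C^2$ is bounded below and has an $L$-Lipschitz gradient.

Write $f^*=\inf f$, $\Delta=f_0-f^*$ and $\iota_0=\iota-\iota_1$. Conditions (1.3) and (1.2) imply, respectively,
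$$(1-\tau)c_k\le e_k,\qquad f_k-f_{k+1}\ge\iota_0|g_k^Ts_k|\ge\iota_0G_k^2c_ke_k/L.\tag{3.2}$$
Since $1/c_{k+1}\le1+t_{k+1}$, (3.1) and (3.2) yield
$$\eta_3c_k/c_{k+1}\le B_1\bar r_ke_k,\qquad B_1=B+(1-\tau)^{-1}.\tag{3.3}$$

**Theorem 3.1** *If Assumption 1 holds, then every run with $N\ge1$ steps satisfies*
$$\min_{k<N}\|g_k\|^2\le\frac{KL\Delta}{\lambda N}.$$

*Proof* Smoothness gives $G_k^2\le2L\Delta$, which settles $N=1$. By (3.2),
$$\sum_{k<N}G_k^2c_ke_k\le KL\Delta,\qquad \sum_{k<N}G_k^2c_k^2\le KL\Delta.\tag{3.4}$$
We first show that
$$\sum_{k<N}G_k^2c_k\le KL\Delta/\eta_3.\tag{3.5}$$
Let $k\le N-2$. If $e_k\le\eta_3/(12B_1)$, then $1/2\le r_k\le3/2$, and (3.3) gives $c_{k+1}\ge8c_k$. Whether or not $e_k$ is this small, it follows that
$$G_k^2c_k\le\tfrac12G_{k+1}^2c_{k+1}+12B_1G_k^2c_ke_k/\eta_3.$$
Summing and using $G_{N-1}^2\le2L\Delta$ proves (3.5).

Now put $M_k=\min\{G_k,G_{k+1}\}=G_{k+1}/\bar r_k$ for $k\le N-2$. We divide the indices into two classes.

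If $t_{k+1}\le B\bar r_k/w$, then $c_{k+1}\ge w/(2B\bar r_k)$. Therefore
$$w^2M_k^2\le4B^2G_{k+1}^2c_{k+1}^2,\qquad wM_k^2\le2BG_{k+1}^2c_{k+1}.$$
By (3.4), (3.5) and (2.2), the sum of $M_k^2$ over this class is at most $KL\Delta/\max\{w^2,w\eta_3\}=KL\Delta/\lambda$.

If $t_{k+1}>B\bar r_k/w$, then the first inequality of (3.1) shows that $w\ne\eta_2$. Hence $\eta_4=w^2\xi$, and the third inequality gives $c_ke_k\ge\eta_4/w=\lambda$. By (3.4), this class also contributes at most $KL\Delta/\lambda$.

Thus $\sum_{k\le N-2}M_k^2\le KL\Delta/\lambda$, and the theorem follows. □

**Theorem 3.2** *If, in addition, $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, then every run with $N$ steps satisfies*
$$f_N-f^*\le\exp\Bigl(-\frac{N\xi^2}{K\kappa}\Bigr)\Delta.$$

*Proof* A convex function with an $L$-Lipschitz gradient satisfies $\|y_k\|^2\le2L(f_{k+1}-f_k-g_k^Ts_k)$ [18, Theorem 2.1.5]. The right side is at most $2L|g_k^Ts_k|$. By (3.2) and $G_k^2\ge2\mu(f_k-f^*)$,
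$$f_k-f_{k+1}\ge\iota_0e_k^2(f_k-f^*)/\kappa.$$
It therefore suffices to prove $\xi\le K\bar e$, where $\bar e^2=N^{-1}\sum_{k<N}e_k^2$. Since $e_0\ge1-\tau$, we may assume that $N\ge2$ and $\bar e\le1$. The averages of $\bar r_ke_k$, $c_k$ and $c_{k+1}$ over $0\le k\le N-2$ are then at most $K\bar e$.

First, (3.1) gives $\eta_2\le2Bc_{k+1}$, so $\eta_2\le K\bar e$.

Second, multiply (3.3) over $k$. Since $c_0/c_{N-1}\ge1$, the arithmetic–geometric mean inequality gives $\eta_3\le K\bar e$.

Third, (3.1) gives $\eta_4(1-c_{k+1})\le B(\bar r_ke_k)c_kc_{k+1}$. Taking cube roots, we obtain
$$\eta_4^{1/3}\le c_{k+1}+B(\bar r_ke_k+c_k+c_{k+1}).$$
Averaging gives $\eta_4^{1/3}\le K\bar e$. □

## 4 Nonconvex problems

### 4.1 Problems and constructions

All runs constructed below are finite and satisfy
$$f_{k+1}\le f_k+\iota g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge(\tau-\iota_1)g_k^Ts_k.\tag{4.1}$$
These conditions imply (1.2) and (1.3), and they are invariant under scaling of $f$ and $x$.

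*We may omit the $\eta_5$ term and the stopping test in these constructions.* Without that term, (2.1) is homogeneous in the gradients and directions. Multiplying $f$ by a large constant thus preserves the iterates and prevents an early stop. Next, replacing $f(x)$ by $f(Ax)/A$ preserves all gradients and directions and divides each $s_k$ by $A$. For large $A$, we have $\eta_5|s_k^Tz_k|\le\eta_3G_k^2$ throughout the run, so the term is inactive. Neither operation changes $G_k^2/(L\Delta)$, the condition number, or ratios of errors.

In the plane, let $u(\phi)=(\cos\phi,\sin\phi)$ and $n(\phi)=(-\sin\phi,\cos\phi)$. Consider data of the form
$$g_k=G_kn(\phi_k),\qquad d_k=\sigma_k\|d_k\|u(\phi_{k+1}),\qquad \phi_{k+1}=\phi_k-\sigma_k\omega_k,$$
where $\sigma_k=\pm1$ and $0<\omega_k\le\pi/2$. Then $g_{k+1}^Td_k=0$ and $c_k=\sin\omega_k$. We start with $\omega_0=\omega_1=\pi/2$ and $\sigma_0=\sigma_1=1$. The ratios $r_k$ are at our disposal.

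For a step with $k\ge1$, drop the index and put
$$(q,m)=\begin{cases}\bigl(r(r\cos\omega-1),\ \sqrt{q^2+r^4c^2}\bigr)&\text{if }z=y^*,\\ \bigl(r-\cos\omega,\ \sqrt{q^2+c^2}\bigr)&\text{if }z=-y.\end{cases}$$
Then $-g_{k+1}^Tz_k=G_kG_{k+1}q$ and $\|z_k\|=G_km$. Formula (2.1) becomes
$$d_{k+1}=\eta_1G_{k+1}\bigl(-n(\phi_{k+1})+\sigma_kT\,u(\phi_{k+1})\bigr),$$
where
$$T=\frac{\nu}{\eta_1}\frac{\beta q}{D},\qquad D=\max\{\nu\eta_2m,\eta_3c\}+\frac{\nu^2\eta_4}{c}.\tag{4.2}$$
Thus, for $T\ne0$, the data keep their form, with
$$\cot\omega_{k+1}=|T|,\qquad \sigma_{k+1}=\sigma_k\operatorname{sign}T.$$

We need two estimates for $k\ge2$. From $m\le|q|+\bar r^2c$ and (2.2),
$$\frac1{|T|}\le\frac w\beta+\frac{6\xi c}{\beta|q|}\qquad\text{if }c\ge w\text{ and }w\bar r^2\le4\xi.\tag{4.3}$$
From $m\ge\min\{1,r^2\}c$ and $\max\{\eta_2,\eta_3,\eta_4/\xi^2\}=\xi$,
$$D\ge\frac{\eta_1^2c\,\xi}{4C^2}\qquad\text{if }r\ge\tfrac12,\ c\le C\xi\text{ and }C\ge1.\tag{4.4}$$

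**Lemma 4.1** *There is $w_0>0$, depending only on $\eta_1$, with the following property. Let $w\le w_0$ and $\sin\omega=4w/\beta^2$. From an index $k\ge2$ with $\omega_k=\omega$, each of the following moves is available and returns to the angle $\omega$.*

- *Move $\mathsf U$ has one step, preserves $\sigma$, and increases $\log G$ by at least $\xi/K$.*
- *Move $\mathsf V$ has one or two steps, reverses $\sigma$, and decreases $G$.*

*Every step in these moves has $|\log r_k|\le K\xi$ and $\omega_k\le Kw$.*

*Proof* Write $c=\sin\omega$. At $r=1$ we have $|q|\le c^2$. By (4.4), $|T|\le K<\cot\omega$ there if $w_0$ is small. On the other hand, wherever (4.3) applies, $|q|\ge12\xi/\beta$ implies $|T|\ge1/c>\cot\omega$.

Suppose that $\xi\le\beta/200$, and put $h=48\xi/\beta<1/4$. For small $w_0$, we have $c^2\le h/4$, so $\pm q\ge h/4$ at $r=1\pm h$. By continuity, $T=\cot\omega$ for some $r\in(1,1+h)$, and $T=-\cot\omega$ for some $r\in(1-h,1)$. These are the two moves.

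Suppose that $\xi>\beta/200$, and put $R=2000/\beta^2$. For small $w_0$, (4.3) applies to all $r\le R$. At $r=R$ we have $q\ge R/2$, so $\mathsf U$ exists with $r\in(1,R)$. At $r=1/R$ we have $-1\le q<0$, with $|q|\ge1/(2R)$ in the first version and $|q|\ge1/2$ in the second. If $|T|\ge\cot\omega$ there, then a one-step move $\mathsf V$ exists by continuity.

Otherwise, take the step with $r=1/R$. The new angle $\omega'$ exceeds $\omega$, and
$$\tan\omega'\le\frac{7c}{\beta|q|}\le Kw\le1.$$
For a second step with ratio $R/2$, the value $q'$ is at least $R^2/8$ in the first version and $R/4$ in the second. Hence $|q|q'\ge R/16$, and (4.3) gives
$$\frac1{T'}\le\frac c2+\frac{672c}{\beta^2R}<c.$$
Also, $q'$ vanishes at a ratio in $[1/2,2]$. Some ratio in $[1/2,R/2]$ therefore gives $T'=\cot\omega$. The two steps form $\mathsf V$ and multiply $G$ by at most $1/2$. In this case $\log R\le K\xi$.

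Finally, at the ratio $r$ of $\mathsf U$, (4.4) gives $q=D\cot\omega/\beta\ge\xi/K$. Since $q\le r(r-1)+c^2$, $r\le K$ and $c^2\le Kw_0\xi$, we obtain $\log r\ge\xi/K$ for small $w_0$. □

The next lemma is Whitney's extension construction with quadratic local models.

**Lemma 4.2** *Suppose that finitely many data $(x_k,f_k,g_k)$, at distinct points of $\mathbb R^2$, satisfy*
$$\|g_i-g_j\|\le M\|x_i-x_j\|,\qquad |f_j-f_i-g_i^T(x_j-x_i)|\le M\|x_i-x_j\|^2\tag{4.5}$$
*with $M>0$. Then they are the values and gradients of a coercive $f\in C^\infty$ with $\|\nabla^2f\|\le KM$ and $f^*\ge\min_k(f_k-\|g_k\|^2/(2M))$.*

*Proof* Let $P_k(x)=f_k+g_k^T(x-x_k)+\frac M2\|x-x_k\|^2$, and let $d(x)$ be the distance to the data points. Their complement has a Whitney partition of unity $\{\varphi_Q\}$ [19, Ch. VI, §1]. It is smooth and nonnegative and has bounded overlap. If $x$ lies in the support of $\varphi_Q$, then that support has diameter at most $Kd(x)$, and $\|\nabla^j\varphi_Q(x)\|\le Kd(x)^{-j}$ for $j\le2$.

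Assign to each support a nearest data point $x_{k(Q)}$, and set $f=\sum_Q\varphi_QP_{k(Q)}$. Near $x_i$ this equals $P_i$, so it extends smoothly. If $x_i$ is nearest to $x$, then each active difference $P_{k(Q)}-P_i$ is affine. By (4.5), its value at $x$ is $O(Md(x)^2)$ and its gradient is $O(Md(x))$. Differentiating $f=P_i+\sum_Q\varphi_Q(P_{k(Q)}-P_i)$ twice gives the Hessian bound. The other claims follow from $f\ge\min_kP_k$. □

### 4.2 Results and discussion

**Theorem 4.1** *For every choice of the parameters in Sect. 2 and every sufficiently large $N$, there are a function $f\in C^\infty(\mathbb R^2)$ satisfying Assumption 1 and a run such that*
$$\min_{k\le N}\|g_k\|^2\ge\frac{L\Delta}{K\lambda N}.$$

*Proof* In all cases, we prescribe the values by $f_{k+1}=f_k+\frac12g_k^Ts_k$.

If $w>w_0$, then $\lambda\ge1/K$. Take $g_k=(-1)^{k+1}(1,0)$, so that the numerator in (2.1) vanishes, and use the lengths $\|s_k\|=3,1,3,1,\dots$. The abscissae are $0,3,2,5,4,\dots$. Conditions (4.1) hold, as does (4.5) with $M=K$. Lemma 4.2 gives the result.

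Now let $w\le w_0$, decreasing $w_0$ below if necessary, and let $\omega$ be as in Lemma 4.1.

*The initial gradients.* Take $r_0=r_1=1$. By (4.2), $\cot\omega_2\ge\beta/3$, so $\cos\omega_2\ge\beta/4$. As a function of $r_2$, the next value of $T$ has a zero. Its limit at infinity is at least
$$\beta\cos\omega_2/\eta_2\ge\beta^2/(4w)>\cot\omega.$$
We can thus choose $r_2$ so that $\omega_3=\omega$. Apply $\mathsf V$ until $G\le\min\{G_0,G_3\}$, and then apply $\mathsf U$ once. Call the resulting index $k_0$.

After scaling and an orthogonal change of coordinates, $g_{k_0}=(0,1)$ and $\sigma_{k_0}=1$. Then $d_{k_0-1}$ points along $(1,0)$, and $G_k\ge1/K$ for $k\le k_0$.

*The remaining gradients.* Let $p$ be the least positive integer for which the sequence of moves $\mathsf U^p\mathsf V$ does not decrease $G$. Lemma 4.1 gives $p\le K$. From $k_0$ on, use the block $\mathsf{VV}$ when $G\ge1$, and the block $\mathsf U^p\mathsf V\,\mathsf U^p\mathsf V$ otherwise.

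The two halves of a block have the same angles and opposite signs. Hence every block starts and ends with $\phi=0$ and $\sigma=1$. Blocks have at most $K$ steps, so
$$|\phi_k|\le Kw,\qquad |\log G_k|\le K\xi\qquad(k\ge k_0).\tag{4.6}$$
For small $w_0$, we have $\cos\phi_k\ge0.9$.

*The step lengths.* Within each block, use the lengths $\xi,\xi/4,\xi/16,\dots$. The first step moves to the right by at least $0.9\xi$. Each step has at least three times the total length of the later steps in its block. Therefore a block advances by at least $\xi/2$, and its abscissae are separated by at least $\xi/K$.

Moreover, its points lie at most $\xi/3$ to the right of its endpoint, while all subsequent points lie at least $\xi/2$ to the right of that endpoint. It follows that
$$\|x_i-x_j\|\ge\xi|i-j|/K\qquad(i,j\ge k_0).$$
By (4.6), $\|g_i-g_j\|\le K\xi$ and $|g_i^Ts_k|\le Kw\xi$ for all $i,j,k\ge k_0$. Since $w\le\xi$, these pairs satisfy (4.5) with $M=K$.

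For $k<k_0$, take $\|s_k\|=4^k\Lambda$. The last of these steps points to the right. Hence, for $i<k_0$ and $j>i$, we have $\|x_i-x_j\|\ge\Lambda/2$, and the path between the two points has length at most $K\|x_i-x_j\|$. The left sides of (4.5) are at most $2\max_kG_k$ and $K\|x_i-x_j\|\max_kG_k$, respectively. Thus (4.5) holds for these pairs if $\Lambda$ is large, independently of $N$.

Apply Lemma 4.2 to the indices $k\le N$. Conditions (4.1) hold because $g_{k+1}^Ts_k=0$. We obtain $L\le K$, $G_k\ge1/K$ and $\Delta\le C+Kw\xi N$, where $C$ does not depend on $N$. Taking $N\ge C/\lambda$ completes the proof. □

Theorems 3.1 and 4.1 show that the worst-case count is $\Theta(L\Delta/(\lambda\varepsilon^2))$ when $L\Delta/\varepsilon^2$ is large. In particular, $\eta_5$ does not affect this order. Neither does $\eta_2$, once $\eta_2\le\sqrt{\eta_4/\xi}$.

## 5 Exact line search on well-conditioned problems

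The preceding example selects among the admissible step lengths. We now show that a slowdown also occurs when each step is the unique minimizer along its line.

Fix a smooth cutoff $\chi$, supported in the open unit ball and equal to one near zero. The *bump* with center $\bar x$, radius $\rho$ and gradient $\pi$ is
$$\chi\bigl((x-\bar x)/\rho\bigr)\,\pi^T(x-\bar x).$$
At $\bar x$ it has value zero and gradient $\pi$. Its Hessian has norm at most $K\|\pi\|/\rho$.

**Lemma 5.1** *There is $\gamma_0>0$, depending only on the line search constants, with the following property. Suppose that $(1-\gamma_0)\mathcal H\preceq\nabla^2f\preceq(1+\gamma_0)\mathcal H$ for a constant matrix $\mathcal H\succ0$. Then every step along a descent direction with $|g_{k+1}^Ts_k|\le\gamma_0|g_k^Ts_k|$ satisfies (4.1).*

*Proof* We have $(1-\gamma_0)s_k^T\mathcal Hs_k\le y_k^Ts_k\le(1+\gamma_0)|g_k^Ts_k|$. Taylor's formula gives
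$$f_{k+1}-f_k\le\Bigl(1-\frac{(1+\gamma_0)^2}{2(1-\gamma_0)}\Bigr)g_k^Ts_k.$$
Since $\iota<1/2$ and $\tau>\iota_1$, a small $\gamma_0$ suffices. □

**Theorem 5.1** *Fix $\kappa>1$. There are $C,\xi_0>0$, depending only on $\kappa,\eta_1,\iota,\iota_1,\tau$, such that the following holds for $\xi\le\xi_0$ and every $N\ge3$. Some strongly convex $f\in C^\infty(\mathbb R^2)$ with condition number at most $\kappa$ has a run with exact line searches satisfying*
$$f_{k+1}-f^*\ge(1-C\xi^2)(f_k-f^*)>0,\qquad 2\le k<N.$$
*The ratio $(f_2-f^*)/\Delta$ does not depend on $N$.*

*Proof* Use the planar data of Sect. 4.1. Put $\omega=A\xi$, where we first choose $A$ large and then $\xi_0$ small.

Let $k\ge2$ and $\omega_k\in\{\omega,3\omega\}$. At $r=\cos\omega_k$ we have $|q|\le c^2$, so (4.4) gives $|T|\le KA^3<\cot3\omega$. At $r=1\pm200\xi/\beta$ we have $\pm q\ge100\xi/\beta$, so (4.3) gives $\pm T>\cot\omega$. Thus each value $T\in\{\pm\cot\omega,\pm\cot3\omega\}$ is attained at a ratio with
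$$0<\operatorname{sign}(T)\log(r/\cos\omega_k)\le K\xi.\tag{5.1}$$

At $k=1$, (4.2) gives $|T|\ge\beta r/(3\xi)$ for $r\le1$, and $T\to0$ as $r\to0$. Choose $r_1\le1/(\beta A)$ so that $\omega_2=3\omega$. Take $r_0=1/A$ and $G_2=1$. Define
$$x_k=\rho_kn(\phi_k),\qquad \rho_2=1,\qquad \rho_{k+1}=\rho_k\cos\omega_k\qquad(k\ge2),$$
and put $x_1=x_2+g_1$ and $x_0=x_1+g_0$. Every $s_k$ is then a positive multiple of $d_k$.

At an index with $\omega_k=3\omega$, choose $T=\cot3\omega$ if $G_k\le\rho_k$. Otherwise, choose $T=-\cot\omega$, followed by $T=-\cot3\omega$ at the next index. By (5.1), $|\log(G_k/\rho_k)|\le K\xi$ throughout. Hence $\|g_k-x_k\|\le K\xi\rho_k$ for $k\ge2$.

In units of $\omega$, and up to orientation, the unwrapped polar angle moves by $+3$, or by $+3$ followed by $-1$. It never repeats a value. Let $2\le i<j$. If the two angles differ by at most half a turn, then $\|x_i-x_j\|\ge\rho_i\sin\omega$. Otherwise $j-i\ge1/\omega$, so $\rho_j\le\rho_i\exp(-\omega/2)$. In either case, $\|x_i-x_j\|\ge\omega\rho_i/4$.

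Add to $\frac12\|x\|^2$ a bump with gradient $g_k-x_k$ at each $x_k$, $k\le N$. Use the radius $\omega\rho_k/10$ for $k\ge2$. For $k=0,1$, use the radius $G_k/4$, and note that $\|g_k-x_k\|=\|x_{k+1}\|\le KG_k/A$. The supports are disjoint and avoid zero. Thus $\|\nabla^2f-I\|\le K/A$ and $f^*=0$.

For large $A$, the condition number is at most $\kappa$, and Lemma 5.1 applies. The searches are exact because $g_{k+1}^Ts_k=0$. Finally,
$$f_{k+1}/f_k=\cos^2\omega_k\ge1-9A^2\xi^2\qquad(2\le k<N).\qquad\square$$

On the same functions, steepest descent with exact line search multiplies the error by at most $((\kappa-1)/(\kappa+1))^2$ at every step [9].

## 6 The results for arbitrary condition numbers

It remains to show that the factors $\kappa$ and $\xi^{-2}$ in Theorem 3.2 can occur together. Our iterates oscillate across a valley inside a fixed plane of $\mathbb R^3$. The gradients are tilted out of that plane, and slightly inexact searches keep the directions in it.

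We use the Poincaré–Miranda theorem [20]: a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $j$, its $j$th component is nonnegative on one of the two faces normal to the $j$th axis and nonpositive on the other.

**Theorem 6.1** *There is $\xi_0>0$, depending only on $\eta_1,\iota,\iota_1,\tau$, such that the following holds for $\xi\le\xi_0$, every $\kappa\ge2$ and every $N\ge3$. Some strongly convex $f\in C^\infty(\mathbb R^3)$ with condition number at most $\kappa$ has a run satisfying*
$$f_{k+1}-f^*\ge\Bigl(1-\frac{K\xi^2}{\kappa}\Bigr)(f_k-f^*)>0,\qquad 2\le k<N.$$
*The ratio $(f_2-f^*)/\Delta$ does not depend on $N$.*

*Proof* We index the run by $i=k-2$, so that the two steepest descent steps have indices $-2$ and $-1$. Let $\gamma>0$ be a small constant, and put
$$\xi_0=\gamma^{15},\qquad \omega=\xi/\gamma^3\le\gamma^{12},\qquad H=\kappa/2\ge1.$$
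Constants in $O(\cdot)$ depend only on $\eta_1$. Let $\varsigma=1$ if $z=y^*$, and $\varsigma=-1$ if $z=-y$.

*Step 1: the candidate data.* For $p\in[0,1]$, set
$$(l_0,l_1,l_2)=(1+p,\ 6-4p,\ 4-p),\qquad l_{i+3}=-l_i,\qquad a_0=0,\qquad a_{i+1}=a_i+l_i.$$
Then $1\le|l_i|\le6$. The sequence $a_i$ has period six, and its values
$$0,\quad 1+p,\quad 7-3p,\quad 11-4p,\quad 10-5p,\quad 4-p$$
differ pairwise by at least one. Define
$$b_1=\frac{\max\{\eta_1\eta_2,\eta_3\}}\beta,\qquad b_2=\frac{\eta_1^2\eta_4}{\beta\omega^2},\qquad b=b_1+b_2,\qquad \hat q_i=\frac{b_1l_i+b_2/l_i}{l_{i+1}}.$$
We have $b/36\le|\hat q_i|\le6b$ and $\eta_1^2\gamma^6\xi\le b\le2\xi/\beta$. Consequently,
$$b=O(\gamma^3\omega),\qquad \omega^2=O(\gamma^3b).\tag{6.1}$$

Take sequences $\rho_i$ and $\psi_i$ of period six, with $|\rho_i|\le1/500$ and $|\psi_i|\le7\gamma^2$. Together with $p$, they range over a box in $\mathbb R^{13}$. Put
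$$q_i=(1+\rho_i)\hat q_i,\qquad Q_i=\sum_{0\le j<i}q_j,\qquad v_0=1,\qquad v_{i+1}=v_i(1-\omega^2a_{i+1}l_i/H),$$
and prescribe
$$x_i=v_i(\omega a_i,\ \gamma H,\ H),\qquad g_i=v_i\Bigl(\omega(a_i+\psi_i),\ -\frac{Q_i}\gamma,\ 1+Q_i-\frac{\omega^2\psi_ia_i}H\Bigr).\tag{6.2}$$
All these points lie in the plane orthogonal to $\mathbf n=(0,1,-\gamma)$. Since $\sum_{i<6}a_{i+1}l_i=\frac12\sum_{i<6}l_i^2$, we have $v_6<1$, and $0<v_i\le2$ for all $i\ge0$.

*Step 2: the recursion.* Fix $0\le i\le5$, and divide the data by $v_i$. Direct expansion, using (6.1), gives
$$s_i=\omega l_i\bigl(1+O(\omega^2),\ -\gamma\omega a_{i+1},\ -\omega a_{i+1}\bigr),$$
$$g_i^Ts_i=-\omega^2l_i\bigl(l_i-\psi_i+O(\omega)\bigr),\qquad g_{i+1}^Ts_i=\omega^2l_i\bigl(\psi_{i+1}+O(\omega)\bigr).\tag{6.3}$$
Moreover, $r_i^2=1+2q_i+O(\omega^2)$, so
$$z_i=\bigl(\varsigma\omega(l_i+\psi_{i+1}-\psi_i),\ -\varsigma q_i/\gamma,\ -q_i\bigr)+O(\omega^2),\qquad -g_{i+1}^Tz_i=q_i+O(\omega^2).$$
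Let $c_j$ and $t_j$ refer to the angle between $s_j$ and $-g_j$. Then $\|z_i\|=\omega|l_i|(1+O(\gamma^2))$. For $j=i,i+1$, both $c_j$ and $1/t_j$ equal $\omega|l_j|(1+O(\gamma^2))$.

Put $W=(g_{i+1}^Ts_i)z_i-(g_{i+1}^Tz_i)s_i$. By (6.1) and the exact identity $\mathbf n^Ts_i=0$,
$$W=q_i\omega l_i\bigl((1,0,0)+O(\gamma^2)\bigr),\qquad \mathbf n^TW=-\frac{\varsigma q_i\omega^2l_i}\gamma\bigl(\psi_{i+1}+O(\gamma^4)\bigr).$$
Note that $q_il_i$ has the sign of $l_{i+1}$.

Suppose that $d_i$ is the positive multiple of $s_i$ with $g_i^Td_i=-\eta_1G_i^2$. Then (2.1) produces a positive multiple of $-g_{i+1}/G_{i+1}+t'W/\|W\|$, where
$$t'=\frac{\beta|q_i|(1+O(\gamma^2))}{\max\{\eta_1\eta_2\|z_i\|,\eta_3c_i\}+\eta_1^2\eta_4/c_i}=\frac{1+\rho_i+O(\gamma^2)}{\omega|l_{i+1}|}.$$
Define the following continuous functions on the box:
$$E_i=\frac{t'}{t_{i+1}}-1=\rho_i+O(\gamma^2),$$
$$F_i=\frac1\gamma\,\mathbf n^T\Bigl(-\frac{g_{i+1}}{G_{i+1}}+t_{i+1}\frac W{\|W\|}\Bigr)=1-\frac{\varsigma\psi_{i+1}}{\gamma^2l_{i+1}}+O(\gamma^2).$$
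If $E_i=F_i=0$, then the new direction lies in $\mathbf n^\perp$ and makes the same angle with $-g_{i+1}$ as $s_{i+1}$ does. Exactly two unit vectors have these properties, one near $(1,0,0)$ and one near $(-1,0,0)$. The sign of the first component of $W$ selects the one along $s_{i+1}$.

*Step 3: closing the cycle.* For small $\gamma$, the function $E_i$ has opposite signs on the faces $\rho_i=\pm1/500$. Since $|l_{i+1}|\le6$, the function $F_i$ has opposite signs on the faces $\psi_{i+1}=\pm7\gamma^2$. Also,
$$\sum_{i<6}\hat q_i=\begin{cases}-\frac{14}3b_1-\frac1{12}b_2&\text{if }p=0,\\[2pt] \frac13b_1+\frac12b_2&\text{if }p=1.\end{cases}$$
The number $Q_6$ differs from this sum by at most $36b/500<b/12$. It therefore has opposite signs on the faces $p=0$ and $p=1$.

The Poincaré–Miranda theorem gives a point where all $E_i$, all $F_i$ and $Q_6$ vanish. Fix this point. Then $x_{i+6}=v_6x_i$ and $g_{i+6}=v_6g_i$. By homogeneity, if $d_0$ points along $s_0$, then $d_i$ points along $s_i$ for every $i\ge0$.

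*Step 4: the first two steps.* We have $g_0=(\omega\psi_0,0,1)$. Let $\mathbf e$ be the unit vector along the component of $s_0$ orthogonal to $g_0$. Put $\mathbf m=(0,\gamma,1)$ and $\mathbf e'=\mathbf e-(\mathbf m^T\mathbf e)g_0$. Then $\mathbf m^Tg_0=1$, $\mathbf m^T\mathbf e'=0$ and $\mathbf e'=(1,0,0)+O(\omega)$. For $R\ge1/\gamma$, set
$$g_{-1}=g_0+\varsigma R\,\mathbf e',\qquad g_{-2}=g_0+(R/\gamma)\mathbf e',\qquad x_j=x_{j+1}+g_j\quad(j=-1,-2).$$
Since $z_{-1}-\varsigma g_0$ is a multiple of $d_{-1}=-g_{-1}$, formula (2.1) gives
$$d_0=-\eta_1g_0+\beta G_0^2R\,\mathbf e/\delta_{-1},\qquad \eta_3R^2/4\le\delta_{-1}=O(\xi R^2).$$
The tangent of its angle with $-g_0$ tends to zero as $R\to\infty$. At $R=1/\gamma$ it is at least $\gamma/(K\xi)$, which exceeds the required value $t_0\le2\gamma^3/\xi$. Hence some $R\ge1/\gamma$ makes $d_0$ point along $s_0$. Both initial steps have $G_{j+1}/G_j=O(\gamma)$.

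*Step 5: the function.* For $x=(x^1,x^2,x^3)$, use the coordinates $u=(x^1,x^2-\gamma x^3)$ and $v=x^3/H$. Let $P$ be the sum of six planar bumps with centers $(\omega a_i,0)$, radius $\omega/2$ and gradients $(\omega\psi_i,-Q_i/\gamma)$. Their supports are disjoint and lie in the disc of radius $12\omega$. By (6.1), $P$ and its first two derivatives are $O(\gamma^2)$. Differentiation shows that
$$\tfrac12\|u\|^2+\tfrac12Hv^2+v^2P(u/v)\tag{6.4}$$
has gradient $g_i$ at each point $x_i$ of (6.2).

Let $\underline v=\min_{0\le i\le N}v_i$. Multiply the last term of (6.4) by $\zeta(v/\underline v)$, where $\zeta$ is a fixed smooth function that vanishes on $(-\infty,1/4]$ and equals one on $[1/2,\infty)$. The term is now smooth on $\mathbb R^3$, and its Hessian in $(u,v)$ is $O(\gamma^2)$. Since $H\ge1$, the same bound holds in the coordinates $X=(u,\sqrt Hv)$, in which the quadratic part is $\frac12\|X\|^2$.

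In these coordinates, a gradient $g$ becomes $(g^1,g^2,\sqrt H\,\mathbf m^Tg)$. For $j=-1,-2$, we have $\mathbf m^Tg_j=1$ and $g_j^3=O(\gamma G_j)$. Also, $X(x_0)=(0,0,\sqrt H)$. Therefore the prescribed gradient at $x_j$ differs from $X(x_j)$ by $O(\gamma G_j)$.

Correct these two differences by bumps of radius $G_j/4$ in the $X$ coordinates. We have $\|u(x_j)\|=G_j(1+O(\gamma))$ and $v(x_j)=O(\gamma G_j)$. Hence the term containing $P$ vanishes near $x_j$, and the new bump contains neither another iterate nor the origin.

The resulting $f$ has all the prescribed gradients up to index $N$, and
$$(1-O(\gamma))\mathcal H\preceq\nabla^2f\preceq(1+O(\gamma))\mathcal H,$$
where $\mathcal H$ is the Hessian of $\frac12[(x^1)^2+(x^2-\gamma x^3)^2+(x^3)^2/H]$. Thus $f^*=0$, and the condition number is at most $(1+O(\gamma))H\le\kappa$.

By (6.3) and Step 4, every step has $|g_{i+1}^Ts_i|=O(\gamma)|g_i^Ts_i|$. Fix $\gamma$ small enough for Lemma 5.1 and all the preceding estimates. Finally, for the steps with $i\ge0$,
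$$f_i\ge Hv_i^2/2,\qquad f_i-f_{i+1}\le|g_i^Ts_i|=O(\omega^2v_i^2).$$
Since $\omega=\xi/\gamma^3$ and $H=\kappa/2$, this is the stated bound. The values $f_{-2}$ and $f_0$ do not depend on $N$. □

## 7 Conclusion

This paper determines how far the convergence theorem for the optimization algorithm of [1] can be strengthened in terms of its safeguard weights.

(i) On nonconvex functions, the worst-case count has order $L\Delta/(\lambda\varepsilon^2)$ for small $\varepsilon$. On strongly convex functions, it has order $\kappa\xi^{-2}\log(1/\varepsilon)$ for $\kappa\ge2$ and small $\xi$ and $\varepsilon$. The two factors differ exactly when $\eta_3>\max\{\eta_2,\eta_4^{1/3}\}$.

(ii) For equal weights $\eta$, as in the optimization experiments of [1], both factors are $\eta^{-2/3}$. They are set by the term $\eta_4\|d_k\|^2$, which the original proof does not use. No analysis covering all YWL steps can improve the exponent $2/3$.

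(iii) The examples depend on the horizon, and the constants are not optimized, so we make no numerical claim for a particular set of weights. We leave open the joint dependence on $\kappa$ and $\xi$ under exact line search, and a matching strongly convex lower bound when $\xi$ is not small.
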